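\documentclass[11pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mmd}{d_{\mathrm{MMD}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}

\begin{document}

\title{The Computational Limit of\\ Kernel Robust Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust hypothesis testing is studied for uncertainty sets that are balls of radius $\theta$, in maximum mean discrepancy (MMD), around the empirical distributions of $m$ training samples. The model is meant for high-dimensional data, because a radius of order $1/\sqrt m$ covers the true distributions in every dimension. This paper determines how close a polynomial-time test can come to the minimax test. A converse is first proved for every radial kernel that is positive definite in all dimensions, including the Gaussian and Laplacian kernels. Unless $\NP\subseteq\BPP$, every polynomial-time test needs $m^{1/2-o(1)}$ test samples, even on instances where the minimax test has vanishing error probability with a single sample. With any polynomial number $n$ of samples, its worst-case error probability is at least a constant times $\exp(-n\theta^{1-o(1)})$. It is also intractable to decide whether the minimax error probability is close to $0$ or close to $1/2$. A matching robust kernel test is then constructed. It computes no least favorable distributions, and the dimension enters its cost only through kernel evaluations. For every bounded kernel and every instance, its sample size is within a factor $O(1/\theta)$ of the minimax one, up to an iterated logarithm. The price of polynomial time is therefore a factor $m^{1/2+o(1)}$ in the sample size.
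\end{abstract}

\section{Introduction}
A robust test must distinguish two hypotheses when the distribution under each is known only to lie in an uncertainty set. The classical solution is a likelihood ratio test between least favorable distributions (LFDs). These were found for contamination and total variation neighborhoods in \cite{huber}, for capacities in \cite{hs}, and for relative entropy neighborhoods in \cite{levy,gz}; see \cite{gul,vpj} for recent work. For general convex sets, the number of samples needed is governed by the Hellinger distance between the sets \cite{lecam}, and in several observation schemes a nearly optimal test can be obtained by convex optimization \cite{gjn}. For nonparametric sets in high dimension, the main question is whether a good test can be computed.

In the data-driven formulation, the uncertainty sets are centered at the empirical distributions of $m$ training samples in $\mathbb R^d$. For Wasserstein balls, the LFDs solve a convex program whose size does not depend on $d$ \cite{gao}. However, the radius needed to cover the true distribution decays only as $m^{-1/d}$. Sun and Zou \cite{sz} proposed balls in maximum mean discrepancy (MMD) \cite{gretton}, for which a radius $\theta$ of order $1/\sqrt m$ suffices in every dimension. They found an asymptotically optimal test in the Neyman-Pearson setting. In the Bayesian setting they solved the finite-alphabet case, and for an infinite alphabet they gave two methods.

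The first method restricts the LFDs to a finite set and then smooths them. Its approximation guarantee requires a set of size exponential in $d$, and no error bound is proved for the smoothed test. The guarantees obtained later for moment uncertainty sets also use an exponentially large grid \cite{magesh}, and discretization remains an obstacle in MMD distributionally robust optimization \cite{dbb}. The second method is a direct test, which selects the center closer to the test samples. It is efficient, and its error exponent is shown to be at least $\Delta^2(\Delta-2\theta)^2/8$, where $\Delta$ is the MMD between the centers. For essentially the same statistic, a sample size proportional to $\Delta^{-2}$ was obtained in \cite{gerber} under a bounded density assumption. These bounds do not compare the test with the minimax test of the given instance, which may need only one sample even when $\Delta$ is very small. To our knowledge, no such comparison has been established for an efficient test in this model, and no obstruction has been proved either.

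It is known that optimal probability bounds under moment constraints are NP-hard to compute \cite{bp}, as is membership in the completely positive cone \cite{dg}. These results do not limit tests. A test need not compute a worst-case probability or certify its own validity, it sees samples from the actual distribution, and it can use more samples to save computation.

\subsection{Main Contributions}
In this paper, we show that the cost of computational efficiency in kernel robust testing is a factor of about $1/\theta\asymp\sqrt m$ in the sample size.

We first prove a converse for all polynomial-time tests (Theorem~\ref{thm:converse}). It holds on the cube, for every fixed radial kernel that is positive definite in all dimensions. Unless $\NP\subseteq\BPP$, each such test has a worst-case error probability of at least $1/2-o(1)$ with $m^{1/2-\kappa}$ samples, for any $\kappa>0$, on instances that the minimax test solves with one sample. For larger polynomial sample sizes, its error exponent is at most $\theta^{1-o(1)}$. Under the randomized exponential time hypothesis, the factor $\theta^{-o(1)}$ becomes a power of $\log m$. We also show that no efficient method can approximate the minimax error probability (Proposition~\ref{prop:value}), and that for exact mean and covariance constraints no polynomial number of samples helps (Proposition~\ref{prop:moment}).

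We then design a test that meets the converse (Theorem~\ref{thm:test}). For every bounded kernel and every instance, it attains an $\Omega(\theta)$ fraction of the minimax error exponent. The guarantee is non-asymptotic and does not involve the dimension.

Several ingredients are borrowed. That a small mass far away can carry the highest moments of a distribution is a classical feature of the truncated moment problem. The last step of the reduction is a randomized form of Selman's argument for P-selective sets \cite{selman}. Worst-case hardness has been used before to rule out efficient tests, for identity testing of graphical models \cite{bez}. Our statistic is a regularized kernel Fisher discriminant, as used for two-sample testing in \cite{hbm,hsl}. It is updated from past samples as in \cite{sr}, and its regularization is selected in the spirit of Lepskii's method \cite{lepskii}. The new steps are the moment construction in Lemma~\ref{lem:gadget}, its embedding into MMD balls with almost no loss in $\theta$, and the comparison of the discriminant with the minimax robust test.

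\subsection{Paper Organization}
Section~\ref{sec:model} gives the definitions. Section~\ref{sec:converse} presents the converse and its consequences. Section~\ref{sec:test} presents the matching test, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Preliminaries and Problem Formulation}\label{sec:model}
Samples take values in a compact set $\cX\subset\mathbb R^d$. We write $|x|$ for the Euclidean norm and $\delta_x$ for the point mass at $x$. Logarithms are natural unless a base is shown.

\subsection{Maximum Mean Discrepancy}
Let $k$ be a continuous positive definite kernel with $0\le k\le1$. Let $\cH$ be its reproducing kernel Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Define
\begin{equation}
\Phi(x)=k(x,\cdot),\qquad \mu_P=E_P[\Phi(x)],\qquad \mmd(P,Q)=\|\mu_P-\mu_Q\|.
\end{equation}
Then $E_P[f]=\langle f,\mu_P\rangle$ for $f\in\cH$, and $\mmd(P,Q)\le\sqrt2$ for all $P$ and $Q$.

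We call $k$ \emph{radial} if
\begin{equation}\label{eq:radial}
k(x,x')=\int_{[0,\infty)}e^{-t|x-x'|^2}\,\nu(dt)
\end{equation}
for a probability measure $\nu\ne\delta_0$. By Schoenberg's theorem \cite{schoenberg}, these are the nonconstant continuous functions of $|x-x'|$ that equal $1$ at the origin and are positive definite in every dimension. They include the Gaussian, Laplacian, Mat\'ern and inverse multiquadric kernels. If $d_t$ denotes the MMD of the kernel $e^{-t|x-x'|^2}$, then
\begin{equation}\label{eq:mixture}
\mmd(P,Q)^2=\int d_t(P,Q)^2\,\nu(dt).
\end{equation}

\subsection{Problem Setup}
We use the model of \cite{sz}. An \emph{instance} consists of $m$ training samples for each hypothesis and a radius $\theta>0$. Let $\hat Q_0,\hat Q_1$ be the empirical distributions, let $\mu_0,\mu_1$ be their embeddings, and let $\Delta=\|\mu_1-\mu_0\|$. Define
\begin{equation}
\cP_l(r)=\{P\text{ on }\cX:\ \|\mu_P-\mu_l\|\le r\},\qquad \cP_l=\cP_l(\theta),\qquad l=0,1.
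\end{equation}
The uncertainty sets $\cP_0,\cP_1$ are required to be disjoint, which means $\theta<\Delta/2$. In particular, $\theta<1$.

Under $H_l$, the test samples $x^n=(x_1,\dots,x_n)$ are independent and identically distributed (i.i.d.) according to some $P\in\cP_l$. A test accepts $H_1$ with probability $\phi(x^n)$. Its worst-case error probabilities are
\begin{equation}
P_F(\phi)=\sup_{P\in\cP_0}E_P[\phi(x^n)],\qquad P_M(\phi)=\sup_{P\in\cP_1}E_P[1-\phi(x^n)],
\end{equation}
and we set $P_{\max}(\phi)=\max\{P_F(\phi),P_M(\phi)\}$. The Bayesian criterion $(P_F+P_M)/2$ of \cite{sz} lies between $P_{\max}/2$ and $P_{\max}$.

\textit{1) Statistical benchmark.} Define
\begin{equation}
\rho(r)=\sup_{P_0\in\cP_0(r),\,P_1\in\cP_1(r)}\int\sqrt{dP_0\,dP_1},\qquad B=-\log\rho(\theta).
\end{equation}
The inequality $\int\min\{dP,dQ\}\ge\frac12(\int\sqrt{dP\,dQ})^2$, applied to product measures, shows that every test satisfies
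\begin{equation}\label{eq:lecam}
P_{\max}(\phi)\ge\tfrac14e^{-2nB}.
\end{equation}
Thus the minimax error exponent is at most $2B$. Let $n^*(\alpha)$ be the least $n$ for which some test has $P_{\max}\le\alpha$.

\begin{definition}
An instance is $\zeta$-separable if some single-sample test has both error probabilities at most $\zeta$ over the enlarged sets $\cP_0(2\theta)$ and $\cP_1(2\theta)$.
\end{definition}
On such an instance $n^*(\zeta)=1$, and a majority vote over $n$ samples gives $P_{\max}\le(4\zeta)^{n/2}$.

\textit{2) Computational model.} A \emph{polynomial-time test} is a randomized algorithm that receives the instance and the test samples as rational numbers and outputs a decision in time polynomial in the length of its input. No restriction is placed on its form. We use two standard assumptions. The first is $\NP\not\subseteq\BPP$, which says that 3-SAT has no polynomial-time algorithm with bounded error. The second is the randomized exponential time hypothesis (ETH), which implies that 3-SAT on $M$ variables has no such algorithm with running time $2^{o(M)}$.

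\section{Converse for Polynomial-Time Tests}\label{sec:converse}
In this section, $k$ is a fixed radial kernel and $\cX=[-1,1]^d$. The radius is $\theta=c_0/\sqrt m$, where $c_0>0$ is any fixed rational number and $m$ is a perfect square. This is the scaling prescribed in \cite{sz}.

\subsection{Universal Lower Bound on the Worst-Case Error Probability}
\begin{theorem}\label{thm:converse}
Fix $\kappa\in(0,1)$ and $\gamma\in(0,1/2)$. Let $\phi$ be a polynomial-time test. Let the sample size $n=n(m)$ be bounded by a polynomial in $m$ and computable in time polynomial in $m$.

1) If $\NP\not\subseteq\BPP$, then for infinitely many $m$ there is an $m^{-\kappa/120}$-separable instance with $d\le m^\kappa$ on which
\begin{equation}\label{eq:conv1}
P_{\max}(\phi)\ge\Big(\frac12-\gamma\Big)\exp\big(-n\theta^{1-\kappa}\big).
\end{equation}

2) If the randomized ETH holds, then for infinitely many $m$ there is a $(1/\log m)$-separable instance with $d\le(\log m)^9$ on which
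\begin{equation}
P_{\max}(\phi)\ge\Big(\frac12-\gamma\Big)\exp\big(-n\theta(\log m)^{401}\big).
\end{equation}
\end{theorem}

When $n\theta^{1-\kappa}\to0$, the bound \eqref{eq:conv1} says that $\phi$ is essentially no better in $P_{\max}$ than a fair coin, although one sample suffices for the minimax test. The theorem covers every polynomial-time implementation of the tests in \cite{sz}. It is consistent with the Neyman-Pearson optimality proved there, where the instance and the false alarm level are fixed and $n\to\infty$.

We prove the theorem with the help of two lemmas.

\subsection{A Moment Construction}
We associate with a formula a distribution $G$ and a point $u$ in the nonnegative orthant. A distribution with the first two moments of $G$ will be able to concentrate near $u$ exactly when the formula is satisfiable.

Let $\psi$ be a formula in conjunctive normal form, each of whose clauses has at most three literals, on distinct variables. Replace each variable by the parity of three new bits. A clause on $j\le3$ variables is false for $4^j$ assignments of the corresponding $3j$ bits. Exclude each of these assignments by one clause with $3j$ literals. The resulting formula $\psi'$ has at most nine literals per clause, and it is satisfiable if and only if $\psi$ is.

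We use one coordinate labeled $*$, one for each literal $j$ (each new bit and its negation), and one for each clause $c$ of $\psi'$. Let $D=D(\psi)$ be the number of coordinates. For an assignment $b$ of the bits, define $v(b)\in\mathbb Z^D$ by
\begin{equation}
v_*(b)=1,\qquad v_j(b)=\mathbb I_{\{j\text{ is true under }b\}},\qquad v_c(b)=\sum_{j\in c}v_j(b)-1.
\end{equation}
Let $a\in\mathbb Z^D$ equal $1$ on the clause coordinates and $0$ elsewhere. Then $a+v(b)\in[0,9]^D$ for every $b$. However, the whole ray from $a$ in the direction $v(b)$ stays in the orthant only if $b$ satisfies $\psi'$.

Fix $0<\epsilon\le1/4$ and an integer $L\ge2$, and define $p\in(0,1)$ by
\begin{equation}\label{eq:p}
pL(L-1)=(1-p)\epsilon(1-\epsilon),\qquad\text{so that}\qquad p\le2\epsilon/L^2.
\end{equation}
Let $\bar v$ be the mean of $v(b)$ for uniform $b$, and let $u=a+\epsilon\bar v$. Let $G$ be the distribution of
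\begin{equation}
y=\begin{cases}a+v(b),\ b\text{ uniform},&\text{with probability }pL^2,\\ a+\bar v,&\text{with probability }(1-p)\epsilon^2,\\ a,&\text{otherwise.}\end{cases}
\end{equation}
Both $G$ and $\delta_u$ are supported on $[0,9]^D$, and both can be sampled without knowing whether $\psi$ is satisfiable.

Let $I_\epsilon=[\epsilon/2,3\epsilon/2]$. We say that two finite measures on $[0,\infty)^D$ are \emph{$\eta$-close} if their integrals of each monomial of degree $0$, $1$ or $2$ differ by at most $\eta$.

\begin{lemma}\label{lem:gadget}
Let $0\le\eta\le\epsilon^2/200$, and let $\pi$ be a finite measure on $[0,\infty)^D$.

1) If $\psi$ is satisfiable, there is a distribution $S$ on the integer points of $[0,9L]^D$ such that $F=(1-p)\delta_u+pS$ has the same first and second moments as $G$.

2) If $\psi$ is unsatisfiable and $\pi$ is $\eta$-close to $G$, then $\pi(y_*\in I_\epsilon)\le23\sqrt{D\epsilon}$.

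3) If $\pi$ is $\eta$-close to $\delta_u$, then $\pi(y_*\notin I_\epsilon)\le16\eta/\epsilon^2$, and $\pi$ is not $\eta$-close to $G$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gadget}.
\end{proof}

\subsection{From Moments to Kernel Uncertainty Sets}
We now encode two formulas in one instance.

\begin{lemma}\label{lem:embed}
Fix $\gamma\in(0,1/2)$, and let $\Lambda$ be a perfect square that is sufficiently large in terms of $k$, $c_0$ and $\gamma$. Suppose that $D(\psi_0),D(\psi_1)\le\Lambda$ and $2^{-\Lambda/4}\le\theta\le\Lambda^{-54}$. There are a number $p\le\theta\Lambda^{50}/2$ and distributions $Q_0,Q_1,U$ on $[-1,1]^d$, with $d\le3\Lambda$, which can be sampled in time polynomial in $\Lambda$ and have the following property. If the training samples for $H_l$ are i.i.d. from $Q_l$, then with probability at least $1-\gamma/2$:

1) the sets $\cP_0$ and $\cP_1$ are disjoint;

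2) if $\psi_l$ is satisfiable, then $\cP_l$ contains $(1-p)U+pS_l$ for some distribution $S_l$ on finitely many rational points;

3) if at least one of $\psi_0,\psi_1$ is unsatisfiable, then the instance is $(1/\Lambda)$-separable.
\end{lemma}
\begin{proof}[Proof sketch]
Each formula gets a block of coordinates. Under $H_l$, block $l$ carries its distribution $G$ and the other block carries its point $u$. We map $y$ to $x$ by $x_i=\pm s\sqrt{y_i}$ with random signs, so that the constraint $y\ge0$ holds automatically. When $s^4$ is slightly larger than $\theta$, the MMD ball fixes the first two moments of $y$ but is insensitive to the higher ones. The mass $p$ can be placed at a distance that is almost of order one, so $p$ is only slightly larger than $s^4$. A third block of independent noise suppresses the narrow Gaussian components in \eqref{eq:radial}, which handles nonsmooth kernels. The full proof is in Appendix~\ref{app:embed}.
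\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Suppose that the conclusion of 1) fails for all large $m$. We give an algorithm for 3-SAT on $M$ variables, for large $M$. After repeated clauses are removed, a formula has at most $(2M+1)^3$ clauses. Hence the formula and all its restrictions have $D\le1+6M+64(2M+1)^3\le\Lambda$, where $\Lambda=2500M^4$. Set $m=\Lambda^{2\lceil55/\kappa\rceil}$. For large $M$, Lemma~\ref{lem:embed} applies, and
\begin{equation}
1/\Lambda\le m^{-\kappa/120},\qquad3\Lambda\le m^\kappa,\qquad2p\le\theta\Lambda^{50}\le\theta^{1-\kappa}.
\end{equation}

Given $\psi_0$ and $\psi_1$, draw the training samples from $Q_0$ and $Q_1$, draw $n$ test samples from $U$, and run $\phi$. Suppose that $\psi_l$ is satisfiable and $\psi_{1-l}$ is not, and condition on training samples for which the conclusions of Lemma~\ref{lem:embed} hold. The instance is $(1/\Lambda)$-separable, so \eqref{eq:conv1} fails on it. Moreover, $\cP_l$ contains a distribution whose $n$-fold product dominates $(1-p)^nU^{\otimes n}$. The probability that $\phi$ does not output $l$ is therefore at most
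\begin{equation}
(1-p)^{-n}P_{\max}(\phi)\le\Big(\frac12-\gamma\Big)\exp\big(2np-n\theta^{1-\kappa}\big)\le\frac12-\gamma.
\end{equation}
Without the conditioning, it is at most $1/2-\gamma/2$. A majority vote over $O(\gamma^{-2}\log M)$ independent runs thus selects the satisfiable formula with probability at least $1-1/(4M)$, whenever exactly one of the two is satisfiable.

Now take the input formula, and let $\psi_0,\psi_1$ be its restrictions obtained by setting the first variable to $0$ and to $1$. Keep the selected restriction, and continue until all variables are set. Accept if the resulting assignment satisfies the input. An unsatisfiable input is never accepted. For a satisfiable input, a step can lose satisfiability only when exactly one restriction is satisfiable, so the input is accepted with probability at least $3/4$. The error from simulating rational probabilities with fair coins can be made exponentially small. The running time is polynomial in $m$ and $\Lambda$, hence in $M$, and so $\NP\subseteq\BPP$.

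For 2), keep $\Lambda$ and take $m=4^{\lceil\sqrt M\rceil}$. For large $M$, Lemma~\ref{lem:embed} applies and $\log m\le\Lambda\le2500(\log m)^8$. Hence $3\Lambda\le(\log m)^9$ and $2p\le\theta(\log m)^{401}$. The same algorithm now runs in time $2^{O(\sqrt M)}$, which contradicts the randomized ETH.
\end{proof}

On these instances, a nearly perfect test reads one coordinate of one sample. What is hard is to decide which of two coordinates can be trusted.

\subsection{Further Consequences}
The discretization in \cite{sz} approximates the single-sample Bayesian value
\begin{equation}
P_E^*=\inf_\phi\tfrac12\big(P_F(\phi)+P_M(\phi)\big)\in[0,1/2].
\end{equation}
In high dimension, even the two ends of this interval cannot be told apart efficiently.

\begin{proposition}\label{prop:value}
Let $\kappa\in(0,1)$. Unless $\NP\subseteq\BPP$, no polynomial-time algorithm with bounded error distinguishes instances with $P_E^*\le m^{-\kappa/120}$ from instances with $P_E^*\ge1/2-\theta^{1-\kappa}$.
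\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:embed} with $\psi_0=\psi_1=\psi$ and with the parameters used for part 1) of Theorem~\ref{thm:converse}. If $\psi$ is unsatisfiable, then $P_E^*\le1/\Lambda$. If it is satisfiable, each uncertainty set contains a distribution that dominates $(1-p)U$, so $P_E^*\ge(1-p)/2$.
\end{proof}

The uncertainty sets in \cite{magesh} are defined by finitely many moment constraints. When the constraints are exact, the gap exceeds every polynomial.

\begin{proposition}\label{prop:moment}
Let $\cP_l$ instead be the set of distributions on $[0,1]^d$ with a given rational mean vector and covariance matrix. Assume $\NP\not\subseteq\BPP$. For every polynomial-time test, every polynomial sample size $n(d)$ and every $\gamma>0$, there are instances, for infinitely many $d$, on which $n^*(1/d)=1$ and $P_{\max}(\phi)\ge1/2-\gamma$.
\end{proposition}
\begin{proof}
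Take $\Lambda$ as above, $\epsilon=\Lambda^{-4}$ and $L=2^\Lambda$, and construct $G_l,u_l$ from $\psi_l$. Prescribe the moments of $G_0\times\delta_{u_1}$ under $H_0$ and those of $\delta_{u_0}\times G_1$ under $H_1$. Let $U=\delta_{u_0}\times\delta_{u_1}$. Divide all coordinates by $9L$, and append zeros so that $d=2\Lambda$. By Lemma~\ref{lem:gadget} with $\eta=0$, a satisfiable $\psi_l$ places a distribution $(1-p)U+pS_l$ in $\cP_l$, with $p\le4^{-\Lambda}$. An unsatisfiable formula gives a single-sample test with $P_{\max}\le23\Lambda^{-3/2}\le1/d$. Since $np\to0$, the selection argument in the proof of Theorem~\ref{thm:converse} applies.
\end{proof}

Sequential kernel robust testing is posed as a further problem in \cite{sz}, and it faces the same limit. Suppose that an efficient sequential test has both error probabilities at most $1/10$ and expected sample size at most $\theta^{-1+2\kappa}$ on the separable instances in part 1), for a rational $\kappa<1/2$. Truncating it at ten times that size gives $P_{\max}\le1/5$ by Markov's inequality. This contradicts \eqref{eq:conv1} with $\gamma=1/4$.

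\section{A Matching Robust Kernel Test}\label{sec:test}
In this section, $\cX$ and $\theta$ are arbitrary, and the kernel need not be radial.

\subsection{Construction of the Test}
Fix a target error probability $\alpha\in(0,1/3)$. Let $N=\lfloor n/2\rfloor\ge1$, and group the test samples into pairs $(x_i,x_i')$, $i=1,\dots,N$. Define
\begin{equation}
z_i=\Phi(x_i)-\Phi(x_i'),\qquad w_i=\frac{\min\{i,N+1-i\}}N,\qquad\ell=\log\frac{2\log_2N+2}\alpha.
\end{equation}
For a regularization parameter $\tau>0$ and $0\le i\le N$, let
\begin{equation}
A_i=I+\frac1{4N\tau}\sum_{j\le i}z_j\otimes z_j,\qquad\|y\|_i=\langle y,A_i^{-1}y\rangle^{1/2},
\end{equation}
where $(z\otimes z)f=\langle z,f\rangle z$. The test statistic is
\begin{equation}\label{eq:stat}
T(\tau)=\sum_{i=1}^Nw_i\Big\langle g_i,\ \Phi(x_i)-\frac{\mu_0+\mu_1}2\Big\rangle,\qquad
g_i=\frac{A_{i-1}^{-1}(\mu_1-\mu_0)}{\tau+\|\mu_1-\mu_0\|_{i-1}}.
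\end{equation}
The direct test of \cite{sz} uses the fixed function $\mu_1-\mu_0$. Here that function is damped in the directions along which the earlier test samples have varied.

The test $\phi_R$ examines $\tau=N,N/2,N/4,\dots$ in this order, as long as $\tau\ge\max\{\theta,1/N\}$. It stops at the first $\tau$ with $|T(\tau)|\ge1200\ell$. It accepts $H_1$ if it stops with a positive statistic, and it accepts $H_0$ in every other case.

All vectors in \eqref{eq:stat} lie in the span of $\mu_0$, $\mu_1$ and the embedded test samples. Their Gram matrix takes $O((m+n)^2)$ kernel evaluations and additions. By rank-one updates, all the statistics then take $O(n^3\log n)$ arithmetic operations. We have $I\preceq A_i\preceq(1+N)I$, the denominators in \eqref{eq:stat} are at least $1/N$, and the proof below tolerates an additive error of $1$ in each $T(\tau)$. Thus $\phi_R$ is a polynomial-time test whenever $k$ can be evaluated to inverse polynomial accuracy in polynomial time.

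\subsection{Comparison with the Minimax Test}
Call $\lambda>0$ \emph{admissible} if
\begin{equation}
\rho(\theta+2\lambda)\le1-\lambda.
\end{equation}
That is, the uncertainty sets remain at squared Hellinger distance at least $\lambda$ after their radius is increased by $2\lambda$.

\begin{lemma}\label{lem:dual}
1) The value $\lambda=\theta B/3$ is always admissible. On a $(1/16)$-separable instance, $\lambda=\theta/2$ is admissible.

2) If $\lambda$ is admissible and $P\in\cP_l$, there is an $f\in\cH$ with $\|f\|=1$ such that
\begin{equation}
\langle f,\mu_P-\mu_{1-l}\rangle\ge\theta+\lambda+\sqrt{\lambda\operatorname{Var}_P(f)}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\begin{theorem}\label{thm:test}
If $N\lambda\ge10^6\ell$ for some admissible $\lambda$, then $P_{\max}(\phi_R)\le\alpha$. In particular, this holds on every instance when
\begin{equation}\label{eq:ratio}
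N\ge\frac{3\cdot10^6\,\ell}{\theta B},
\end{equation}
and on every $(1/16)$-separable instance when $N\ge2\cdot10^6\,\ell/\theta$.
\end{theorem}
\begin{proof}[Proof sketch]
The function in Lemma~\ref{lem:dual} is unknown to the test, but it certifies that the drift of $T(\tau)$ has the correct sign for all $\tau$ above some level $\tau_0$. Near $\tau_0$, the drift is $\Omega(N\lambda)$. Every fluctuation of the samples along $g_i$ decreases the norms $\|\mu_P-\mu_l\|_i$. Because the weights $w_i$ are small at both ends, summation by parts then bounds the total squared fluctuation by a multiple of the drift plus a constant. A martingale inequality completes the argument. The full proof is in Appendix~\ref{app:test}.
\end{proof}

The test does not need to know $\lambda$ or $B$. By \eqref{eq:lecam}, $n^*(\alpha)\ge\log(1/\alpha)/(6B)$ for $\alpha\le1/8$. Hence \eqref{eq:ratio} shows that $\phi_R$ reaches error probability $\alpha$ with
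\begin{equation}
O\bigg(\frac{n^*(\alpha)}\theta\log\log\frac{16\,n^*(\alpha)}\theta\bigg)
\end{equation}
samples, where the constant is universal. By Theorem~\ref{thm:converse}, the factor $1/\theta$ cannot be replaced by $1/\theta^{1-\kappa}$ for any $\kappa>0$ unless $\NP\subseteq\BPP$.

The two theorems also match in the error exponent. On $(1/16)$-separable instances, choosing $\alpha$ as small as Theorem~\ref{thm:test} permits gives $P_{\max}\le O(\log n)\exp(-\Omega(n\theta))$. On the separable instances in Theorem~\ref{thm:converse}, and at polynomial sample sizes, the best exponent that can be guaranteed in polynomial time is therefore $\theta^{1+o(1)}$, while the minimax exponent tends to infinity. Under the randomized ETH, the two bounds on the efficient exponent differ only by a power of $\log m$.

\section{Conclusion}\label{sec:conclusion}
We determined the computational limit of robust hypothesis testing with MMD uncertainty sets. A polynomial-time test can match the minimax test with about $\sqrt m$ times as many samples, in any dimension. Unless $\NP\subseteq\BPP$, no smaller power of $m$ is possible for any radial kernel, and the minimax error probability cannot be approximated. MMD balls thus avoid the dimension-dependent radius of Wasserstein balls, but they lose the tractability of the minimax test.

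The converse is a worst-case statement for a fixed kernel. It would be useful to find conditions on the training samples under which the gap disappears. We have also made no attempt to optimize the constants in Theorem~\ref{thm:test}, and the threshold would need to be sharpened for practical use.

\appendices
\section{A Useful Lemma}
\begin{lemma}\label{lem:gauss}
Let $A,A',C$ be compactly supported distributions, and let $t>0$.

1) $d_t(A\times C,A'\times C)^2=d_t(A,A')^2\,E[e^{-t|w-w'|^2}]$, where $w,w'$ are i.i.d. from $C$.

2) For every multi-index $\beta$, $\big|\int x^\beta e^{-t|x|^2}d(A-A')\big|\le\sqrt{\beta!/(2t)^{|\beta|}}\ d_t(A,A')$.

3) If $A$ and $A'$ have the same moments up to degree five, then $d_t(A,A')\le2t^3\int|x|^6\,d(A+A')$.

4) If $A$ and $A'$ can be coupled within distance $h$, then $d_t(A,A')\le\sqrt{2t}\,h$.
\end{lemma}
\begin{proof}
Part 1) holds because the Gaussian kernel factors over coordinates. Expanding $e^{2t\,x\cdot x'}$ gives
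\begin{equation}
d_t(A,A')^2=\sum_\beta\frac{(2t)^{|\beta|}}{\beta!}\Big(\int x^\beta e^{-t|x|^2}d(A-A')\Big)^2,
\end{equation}
which proves 2). For 3), write $d_t(A,A')^2=E|\int e^{\mathrm i\xi\cdot x}d(A-A')|^2$ with $\xi\sim\mathcal N(0,2tI)$. The Taylor polynomial of degree five integrates to zero, and the remainder is at most $|\xi\cdot x|^6/720$. The $L^2$ norm of this bound in $\xi$ is $\sqrt{10395}\,(2t)^3|x|^6/720\le2t^3|x|^6$, and Minkowski's inequality gives 3). Part 4) follows from $2-2e^{-t|x-x'|^2}\le2t|x-x'|^2$ and the triangle inequality.
\end{proof}

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}
\begin{proof}
1) Fix a satisfying assignment of $\psi$. Choose each triple of bits independently and uniformly among the triples with the required parity. The resulting $b$ always satisfies $\psi'$, so $v(b)\ge0$. Let $S$ be the distribution of $a+Lv(b)$, which lies in $[0,9L]^D$.

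The bits of $b$ are uniform and pairwise independent, and $v$ is affine in $b$. Hence $v(b)$ has the same mean $\bar v$ and the same second moment matrix $\Sigma$ as for uniform $b$. The means of $y-a$ under $G$ and $F$ are
\begin{equation}\label{eq:means}
\big(pL^2+(1-p)\epsilon^2\big)\bar v\qquad\text{and}\qquad\big(pL+(1-p)\epsilon\big)\bar v,
\end{equation}
and they agree by \eqref{eq:p}. Under both distributions, the second moment matrix of $y-a$ is $pL^2\Sigma+(1-p)\epsilon^2\bar v\bar v^\top$.

2) Write $\bar j$ for the negation of the literal $j$. Define
\begin{equation}
e_c(y)=y_c-1-\sum_{j\in c}y_j+y_*,\qquad C(y)=\sum_ce_c(y)^2+\sum_{\{j,\bar j\}}y_jy_{\bar j}.
\end{equation}
Fix $y\ge0$. In each pair $\{j,\bar j\}$, declare a literal with the larger coordinate to be true. This assignment violates some clause $c$, and every $j\in c$ has $y_j^2\le y_jy_{\bar j}$. Since $y_c\ge0$, we have $y_*-1\le|e_c(y)|+\sum_{j\in c}y_j$. The right side has at most ten terms, so the Cauchy-Schwarz inequality gives
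\begin{equation}\label{eq:certificate}
(y_*-1)_+^2\le10\,C(y)\qquad\text{for all }y\ge0.
\end{equation}

On the support of $G$, each $e_c$ vanishes. The product $y_jy_{\bar j}$ also vanishes there, except at $a+\bar v$, where it equals $1/4$. Hence $E_G[C]\le D\epsilon^2/4$. The absolute values of the coefficients of $C$ sum to at most $144D$, so
\begin{equation}\label{eq:Cbound}
\int C\,d\pi\le D\epsilon^2/4+144D\eta\le D\epsilon^2.
\end{equation}
Under $G$ we have $y_*\in\{0,1\}$ and $E_G[y_*]\le2\epsilon+\epsilon^2$. Therefore $\int(y_*-y_*^2)\,d\pi\le2\eta$ and $\int y_*^2\,d\pi\le3\epsilon$. By \eqref{eq:certificate}, \eqref{eq:Cbound} and the Cauchy-Schwarz inequality,
\begin{equation}
\int_{\{y_*\le1\}}y_*(1-y_*)\,d\pi=\int(y_*-y_*^2)\,d\pi+\int y_*(y_*-1)_+\,d\pi\le2\eta+\epsilon\sqrt{30D\epsilon}.
\end{equation}
On $I_\epsilon$ we have $y_*(1-y_*)\ge\epsilon/4$. Thus $\pi(y_*\in I_\epsilon)\le8\eta/\epsilon+4\sqrt{30D\epsilon}\le23\sqrt{D\epsilon}$.

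3) Since $u_*=\epsilon$, we have $\int(y_*-\epsilon)^2d\pi\le(1+\epsilon)^2\eta\le4\eta$. Markov's inequality gives the first claim. By \eqref{eq:p} and \eqref{eq:means}, $E_G[y_*^2]=E_G[y_*]=pL+(1-p)\epsilon\ge\epsilon$. This exceeds $u_*^2=\epsilon^2$ by more than $2\eta$, which gives the second claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}
\begin{proof}
Choose a rational $R>0$ small enough that
\begin{equation}\label{eq:R}
\nu\big((0,2/R^2]\big)>0\qquad\text{and}\qquad\int\big(1-e^{-9tR^2}\big)\,\nu(dt)\le\frac{\gamma c_0^2}{16}.
\end{equation}
Choose $t_0>0$ with $\nu_0=\nu([t_0,2/R^2])>0$. Constants in $O(\cdot)$ depend only on $k$, $c_0$ and $\gamma$, and $\Lambda$ is taken large throughout. Set
\begin{equation}
\epsilon=\Lambda^{-4},\qquad\eta=\Lambda^{-10},\qquad L=\big\lfloor(\theta\Lambda^{53})^{-1/2}\big\rfloor,\qquad s^2=\Lambda^{-20}/L.
\end{equation}
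Then $L\ge2$ and $\eta\le\epsilon^2/200$. With $p$ as in \eqref{eq:p},
\begin{equation}\label{eq:scales}
\theta\Lambda^{13}\le s^4\le4\theta\Lambda^{13},\qquad p\le2\epsilon/L^2\le8\theta\Lambda^{49}\le\theta\Lambda^{50}/2.
\end{equation}

\textbf{Step 1: Construction.} Construct $G_l$ and $u_l$ from $\psi_l$. For a distribution $A$ on the orthant, let $J(A)$ be the distribution of $(\pm s\sqrt{y_i})_i$, where $y\sim A$ and the signs are independent and uniform. Let $W$ be uniform on $\{\pm R/\sqrt\Lambda\}^\Lambda$. On points $x=(x^{(0)},x^{(1)},w)$, define
\begin{align}
\bar Q_0&=J(G_0)\times J(\delta_{u_1})\times W,\nonumber\\
\bar Q_1&=J(\delta_{u_0})\times J(G_1)\times W,\\
\bar U&=J(\delta_{u_0})\times J(\delta_{u_1})\times W.\nonumber
\end{align}
If $\psi_l$ is satisfiable, let $\bar P_l$ be $\bar Q_l$ with $G_l$ replaced by the distribution $F_l$ from Lemma~\ref{lem:gadget}. All these distributions are supported in $[-1,1]^d$.

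Let $Q_l$, $U$ and $P_l$ be their images after the coordinates of $x^{(0)}$ and $x^{(1)}$ are rounded toward zero to multiples of $2^{-\Lambda}$. Then $Q_0$, $Q_1$ and $U$ can be sampled in time polynomial in $\Lambda$, and $P_l$ has the form $(1-p)U+pS_l$.

\textbf{Step 2: Rounding and sampling errors.} Let $w,w'$ be i.i.d. from $W$. For $t\ge\Lambda/R^2$,
\begin{equation}
E\big[e^{-t|w-w'|^2}\big]=\bigg(\frac{1+e^{-4tR^2/\Lambda}}2\bigg)^\Lambda\le0.51^\Lambda.
\end{equation}
By \eqref{eq:mixture}, part 1) of Lemma~\ref{lem:gauss} and $d_t\le\sqrt2$, any two distributions $A,A'$ of $(x^{(0)},x^{(1)})$ satisfy
\begin{equation}\label{eq:noise}
\mmd(A\times W,A'\times W)\le\max\Big\{\sup_{t\le\Lambda/R^2}d_t(A,A'),\ 2^{-\Lambda/3}\Big\}.
\end{equation}
Rounding moves a point by at most $\sqrt{2\Lambda}\,2^{-\Lambda}$, and $\theta\ge2^{-\Lambda/4}$. By \eqref{eq:noise} and part 4) of Lemma~\ref{lem:gauss}, rounding therefore changes each distribution in Step 1 by at most $\theta/8$ in MMD.

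On the supports of $\bar Q_l$ and $Q_l$ we have
\begin{equation}\label{eq:support}
|w|=R,\qquad|x^{(0)}|^2+|x^{(1)}|^2\le18\Lambda s^2\le18\Lambda^{-19},
\end{equation}
so these supports have diameter at most $3R$. With $x,x'$ i.i.d. from $Q_l$, \eqref{eq:R} gives
\begin{equation}
E\big[\mmd(\hat Q_l,Q_l)^2\big]=\frac{1-E[k(x,x')]}m\le\frac{\gamma\theta^2}{16}.
\end{equation}
By Markov's inequality, with probability at least $1-\gamma/2$ we have $\mmd(\hat Q_l,Q_l)\le\theta/2$ for both $l$. We assume this from now on.

\textbf{Step 3: A satisfiable formula.} Suppose that $\psi_l$ is satisfiable. A monomial with an odd exponent has mean zero under both $J(F_l)$ and $J(G_l)$. Every other monomial of degree at most five is a multiple of a monomial in $y$ of degree at most two. Hence $J(F_l)$ and $J(G_l)$ have the same moments up to degree five. Since $pL^3\le2\epsilon L\le L$ and $L\ge2$, \eqref{eq:scales} gives
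\begin{equation}
\int|x|^6\,d\big(J(F_l)+J(G_l)\big)\le(9\Lambda s^2)^3(2+pL^3)=O(\Lambda^3\cdot s^4\cdot Ls^2)=O(\theta\Lambda^{-4}).
\end{equation}
By part 3) of Lemma~\ref{lem:gauss}, $d_t(J(F_l),J(G_l))=O(\theta/\Lambda)$ for $t\le\Lambda/R^2$. Part 1) of that lemma and \eqref{eq:noise} then give $\mmd(\bar P_l,\bar Q_l)\le\theta/8$. Consequently $\mmd(P_l,\hat Q_l)\le3\theta/8+\theta/2<\theta$, which proves claim 2).

\textbf{Step 4: The MMD ball fixes the moments.} In this step the formulas are arbitrary. Let $P\in\cP_l(2\theta)$. Then $\mmd(P,\bar Q_l)\le3\theta$. By \eqref{eq:mixture}, there is a $t\in[t_0,2/R^2]$ with $d_t(P,\bar Q_l)\le3\theta/\sqrt{\nu_0}$. Let $h=t(|w|^2-R^2)/2\ge-1$, and define
\begin{equation}
\omega(x)=e^{-t|x^{(0)}|^2-t|x^{(1)}|^2}\big((1+h)e^{-h}\big)^2=e^{tR^2}(1+h)^2e^{-t|x|^2}.
\end{equation}
The first expression shows that $0\le\omega\le1$. By \eqref{eq:support}, it also shows that $\omega=1-O(\Lambda^{-19})$ on the support of $\bar Q_l$.

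For $j\in\{0,1\}$, define $y^{(j)}\ge0$ by $y_i^{(j)}=(x_i^{(j)}/s)^2$. Let $q$ be a monomial of degree at most two in $y^{(j)}$. Then $q\omega$ equals $e^{-t|x|^2}$ times a polynomial in $x$ of degree at most eight, whose coefficients have absolute sum $O(\Lambda^2/s^4)$. By part 2) of Lemma~\ref{lem:gauss} and \eqref{eq:scales},
\begin{equation}
\Big|\int q\omega\,d(P-\bar Q_l)\Big|=O(\Lambda^2\theta/s^4)=O(\Lambda^{-11}).
\end{equation}
Since $q\le81$ on the support of $\bar Q_l$, it follows that $|\int q\omega\,dP-\int q\,d\bar Q_l|\le\eta$.

Let $\pi_j$ be the image of the measure $\omega\,dP$ under $x\mapsto y^{(j)}$. We have shown that $\pi_j$ is $\eta$-close to $G_j$ if $j=l$, and to $\delta_{u_j}$ if $j\ne l$. Taking $q=1$ gives $\int(1-\omega)\,dP\le\eta$. Hence, for every Borel set $\mathcal E$,
\begin{equation}\label{eq:transfer}
P(y^{(j)}\in\mathcal E)\le\pi_j(\mathcal E)+\eta.
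\end{equation}

If some $P$ belonged to both $\cP_0$ and $\cP_1$, we could choose one $t\in[t_0,2/R^2]$ with $d_t(P,\bar Q_0)^2+d_t(P,\bar Q_1)^2\le18\theta^2/\nu_0$. The same estimates would make $\pi_0$ $\eta$-close to both $G_0$ and $\delta_{u_0}$, contrary to Lemma~\ref{lem:gadget}. This proves claim 1).

\textbf{Step 5: An unsatisfiable formula.} Suppose that $\psi_j$ is unsatisfiable. Consider the test that accepts $H_{1-j}$ if $y_*^{(j)}\in I_\epsilon$ and accepts $H_j$ otherwise. By \eqref{eq:transfer} and Lemma~\ref{lem:gadget}, its error probability is at most $23\Lambda^{-3/2}+\eta$ on $\cP_j(2\theta)$ and at most $16\Lambda^{-2}+\eta$ on $\cP_{1-j}(2\theta)$. Both bounds are at most $1/\Lambda$, which proves claim 3).
\end{proof}

When $c_0\ge4/\sqrt\gamma$, the second condition in \eqref{eq:R} holds for every $R$. For a Gaussian kernel with bandwidth $\sigma$, any rational $R\le2\sigma$ is then allowed. The distances between the training samples in the hard instances can thus be comparable to the bandwidth.

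\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
\begin{proof}
1) Write $\rho=\rho(\theta)$. The sets $\cP_0$ and $\cP_1$ are at positive distance in MMD, hence in total variation, so $B>0$. If $r\ge\theta$ and $P_l\in\cP_l(r)$, then $(\theta/r)P_l+(1-\theta/r)\hat Q_l\in\cP_l$. It follows that
\begin{equation}\label{eq:scaling}
\rho(r)\le(r/\theta)\rho.
\end{equation}
The two balls of radius $1$ intersect, so \eqref{eq:scaling} gives $\rho\ge\theta$. For $\lambda=\theta B/3\le\theta(1-\rho)/(3\rho)$, we obtain
\begin{equation}
\rho(\theta+2\lambda)+\lambda\le\rho+2\lambda\rho/\theta+\lambda\le\rho+3\lambda\rho/\theta\le1.
\end{equation}
On a $\zeta$-separable instance, let $\phi$ be the single-sample test. Split $\int\sqrt{dP_0\,dP_1}$ with the weights $\phi$ and $1-\phi$, and apply the Cauchy-Schwarz inequality to each part. This gives $\rho(2\theta)\le2\sqrt\zeta$. For $\zeta=1/16$, we get $\rho(2\theta)\le1/2\le1-\theta/2$.

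2) Take $l=1$, and let $y=\mu_P-\mu_0$. Consider the convex set
\begin{equation}
\mathcal K=\big\{E_P[\xi(x)\Phi(x)]:\ E_P[\xi]=0,\ E_P[\xi^2]\le\lambda\big\}\subset\cH.
\end{equation}
We claim that its distance from $y$ is at least $\theta+\lambda$. Otherwise, choose such a $\xi$ with $\|y-E_P[\xi\Phi]\|<\theta+\lambda$. Define the distribution $dP'=Z^{-1}(1-\xi/2)^2\,dP$, where $Z=1+E_P[\xi^2]/4\in[1,1+\lambda/4]$. Then
\begin{equation}
Z(\mu_{P'}-\mu_0)=y-E_P[\xi\Phi]+\tfrac14E_P\big[\xi^2(\Phi-\mu_0)\big].
\end{equation}
The last term has norm at most $\sqrt2\lambda/4$, so $P'\in\cP_0(\theta+2\lambda)$. However,
\begin{equation}
\int\sqrt{dP\,dP'}=Z^{-1/2}E_P|1-\xi/2|\ge Z^{-1/2}\ge1-\lambda/8,
\end{equation}
which contradicts admissibility.

Projecting $y$ onto the closure of $\mathcal K$ now gives a unit vector $f$ with $\langle f,y\rangle\ge\theta+\lambda+\sup_{g\in\mathcal K}\langle f,g\rangle$. The supremum equals $\sqrt{\lambda\operatorname{Var}_P(f)}$.
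\end{proof}

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}
\begin{proof}
Exchanging the hypotheses changes the sign of $T(\tau)$. It therefore suffices to fix $P\in\cP_1$ and to show that, with probability at least $1-\alpha$, the test stops with a positive statistic. For each $\tau$ on the grid, define
\begin{equation}
y_l=\mu_P-\mu_l,\qquad r_i=\|y_0\|_i,\qquad s_i=\|y_1\|_i,\qquad\Psi(r)=\frac{r^2}{\tau+r}.
\end{equation}
The sequences $r_i$ and $s_i$ are nonincreasing, and $s_i\le\theta\le\tau$. For $r\ge r'\ge0$,
\begin{equation}\label{eq:Psi}
\Psi(r)-\Psi(r')\le\frac{r^2-r'^2}{\tau+r}\le2\big(\Psi(r)-\Psi(r')\big).
\end{equation}
Indeed, for $r>r'$ the ratio of the first expression to the second is $\big(\tau+\frac{rr'}{r+r'}\big)/(\tau+r')\in[1/2,1]$. Let
\begin{equation}
a_i=\Psi(r_i)-\Psi(\theta),\qquad b_i=\Psi(\theta)-\Psi(s_i)\in[0,1],\qquad\Gamma=\sum_{i=1}^Nw_i(a_{i-1}+b_{i-1}).
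\end{equation}
If $r_N\ge\theta$, then $a_i\ge a_N\ge0$ for all $i$. Since $\sum_iw_i\ge N/4$, we then have $\Gamma\ge Na_N/4\ge0$.

\textbf{Step 1: A martingale inequality.} Define
\begin{equation}
Y_i=w_i\langle g_i,\Phi(x_i)-\mu_P\rangle,\qquad V_i=w_i^2\langle g_i,z_i\rangle^2.
\end{equation}
The function $g_i$ depends only on the first $i-1$ pairs, and $\|g_i\|\le1$ because $A_{i-1}\succeq I$. Thus $|Y_i|\le\sqrt2$ and $V_i\le2$. Let $E_i$ denote expectation given the first $i-1$ pairs. Then $E_i[Y_i]=0$ and $E_i[V_i]=2E_i[Y_i^2]$.

Put $c=1/1152$ and $X_i=-cY_i-c^2V_i$. We have $|X_i|\le1$ and
\begin{equation}
E_i[X_i^2]\le\tfrac32c^2E_i[Y_i^2]+3c^4E_i[V_i^2]\le\big(\tfrac32c^2+12c^4\big)E_i[Y_i^2]\le2c^2E_i[Y_i^2]=-E_i[X_i].
\end{equation}
Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $E_i[e^{X_i}]\le1$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:mart}
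\sum_iY_i\ge-1152\,\ell-\frac1{1152}\sum_iV_i.
\end{equation}

\textbf{Step 2: The drift controls the fluctuations.} This step is deterministic and assumes $r_N\ge\theta$. Let $\sigma_i=\tau+\|y_0-y_1\|_{i-1}$ be the denominator of $g_i$. The triangle inequality and $s_{i-1}\le\tau$ give
\begin{equation}\label{eq:sigma}
\max\{\tau,r_{i-1}\}\le\sigma_i\le2(\tau+r_{i-1}).
\end{equation}
We have $\mu_1-\mu_0=y_0-y_1$ and $\mu_P-(\mu_0+\mu_1)/2=(y_0+y_1)/2$. Hence, by \eqref{eq:Psi} and \eqref{eq:sigma},
\begin{equation}\label{eq:drift}
T(\tau)-\sum_iY_i=\sum_iw_i\,\frac{r_{i-1}^2-s_{i-1}^2}{2\sigma_i}\ge\frac\Gamma4.
\end{equation}
The Sherman-Morrison formula, together with $\|z_i\|^2\le2$ and $N\tau\ge1$, shows that for every $y\in\cH$,
\begin{equation}
\langle A_{i-1}^{-1}y,z_i\rangle^2=\big(4N\tau+\|z_i\|_{i-1}^2\big)\big(\|y\|_{i-1}^2-\|y\|_i^2\big)\le6N\tau\big(\|y\|_{i-1}^2-\|y\|_i^2\big).
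\end{equation}
By \eqref{eq:sigma}, $\sigma_i^2$ is at least $\tau(\tau+r_{i-1})/2$ and at least $\tau(\tau+s_{i-1})/2$. Applying the last display to $y_0$ and $y_1$, and then using \eqref{eq:Psi}, we get
\begin{equation}
\langle g_i,z_i\rangle^2\le24N\bigg(\frac{r_{i-1}^2-r_i^2}{\tau+r_{i-1}}+\frac{s_{i-1}^2-s_i^2}{\tau+s_{i-1}}\bigg)\le48N\big((a_{i-1}-b_{i-1})-(a_i-b_i)\big).
\end{equation}
Set $w_0=0$. For $1\le i\le N$ we have $|w_i-w_{i-1}|\le1/N\le w_i$, so $|w_i^2-w_{i-1}^2|\le3w_i/N$. Also $w_N=1/N$. Summation by parts yields
\begin{equation}\label{eq:variation}
\sum_iV_i\le48N\bigg(\sum_{i=1}^N(w_i^2-w_{i-1}^2)(a_{i-1}-b_{i-1})-w_N^2(a_N-b_N)\bigg)\le144\,\Gamma+48.
\end{equation}
By \eqref{eq:drift} and \eqref{eq:variation}, whenever $r_N\ge\theta$ and \eqref{eq:mart} holds,
\begin{equation}\label{eq:Tbound}
T(\tau)\ge\frac\Gamma8-1153\,\ell\ge\frac{Na_N}{32}-1153\,\ell.
\end{equation}

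\textbf{Step 3: A lower bound on $r_N$.} Take $f$ from Lemma~\ref{lem:dual}, and define
\begin{equation}
v=\operatorname{Var}_P(f),\qquad u=\lambda+\sqrt{\lambda v},\qquad\tau_0=\frac{u(\theta+u)}\lambda.
\end{equation}
Then $\theta+u\le\langle f,y_0\rangle\le\sqrt2$ and $u\ge\lambda\ge2/N$. Hence $\max\{\theta,1/N\}\le\theta+u\le\tau_0\le2/\lambda\le N$, and the grid contains a point $\tau^*\in[\tau_0,2\tau_0)$.

The variables $\langle f,z_i\rangle^2/2$ are i.i.d., lie in $[0,1]$ and have mean $v$. Since $e^x\le1+2x$ on $[0,1]$, Markov's inequality shows that with probability at least $1-e^{-2N\lambda}\ge1-e^{-\ell}$,
\begin{equation}\label{eq:good}
\sum_i\langle f,z_i\rangle^2\le4N(v+\lambda).
\end{equation}
Assume \eqref{eq:good}, and let $\tau\ge\tau_0$. Since $v+\lambda\le u^2/\lambda$, we have $\langle f,A_Nf\rangle\le1+u/(\theta+u)$. By the Cauchy-Schwarz inequality,
\begin{equation}
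r_N^2\ge\frac{\langle f,y_0\rangle^2}{\langle f,A_Nf\rangle}\ge\frac{(\theta+u)^3}{\theta+2u}\ge\theta^2+\frac{u(\theta+u)}2.
\end{equation}
Denote the last expression by $\bar r^{\,2}$, so that $\theta\le\bar r\le\theta+u\le\tau_0$. In particular, $r_N\ge\theta$ for every $\tau\ge\tau_0$. For $\tau=\tau^*$, \eqref{eq:Psi} gives
\begin{equation}\label{eq:aN}
a_N\ge\frac{\bar r^{\,2}-\theta^2}{2(\tau^*+\bar r)}\ge\frac{\lambda\tau_0/2}{6\tau_0}=\frac\lambda{12}.
\end{equation}

\textbf{Step 4: The decision.} The grid has at most $2\log_2N+1$ points. With probability at least $1-(2\log_2N+2)e^{-\ell}=1-\alpha$, the bound \eqref{eq:good} holds and \eqref{eq:mart} holds at every grid point. On this event, \eqref{eq:Tbound} gives $T(\tau)\ge-1153\ell$ at every grid point $\tau\ge\tau^*$, so the test cannot stop at such a point with a negative statistic. By \eqref{eq:Tbound} and \eqref{eq:aN},
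\begin{equation}
T(\tau^*)\ge\frac{N\lambda}{384}-1153\,\ell\ge1400\,\ell.
\end{equation}
The test therefore stops no later than $\tau^*$, with a positive statistic. The two special cases follow from part 1) of Lemma~\ref{lem:dual}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{huber} P.~J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol.~36, pp.~1753--1758, 1965.
\bibitem{hs} P.~J. Huber and V.~Strassen, ``Minimax tests and the Neyman-Pearson lemma for capacities,'' \emph{Ann. Statist.}, vol.~1, pp.~251--263, 1973.
\bibitem{levy} B.~C. Levy, ``Robust hypothesis testing with a relative entropy tolerance,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp.~413--421, 2009.
\bibitem{gz} G.~G\"ul and A.~M. Zoubir, ``Minimax robust hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, pp.~5572--5587, 2017.
\bibitem{gul} G.~G\"ul, ``From asymptotic to finite-sample minimax robust hypothesis testing,'' arXiv:2602.19803, 2026.
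\bibitem{vpj} S.~Vallinayagam, A.~Pensia, and V.~Jog, ``On the sample complexity of robust binary hypothesis testing,'' arXiv:2605.24741, 2026.
\bibitem{lecam} L.~Le~Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{gjn} A.~Goldenshluger, A.~Juditsky, and A.~Nemirovski, ``Hypothesis testing by convex optimization,'' \emph{Electron. J. Statist.}, vol.~9, pp.~1645--1712, 2015.
\bibitem{gao} R.~Gao, L.~Xie, Y.~Xie, and H.~Xu, ``Robust hypothesis testing using Wasserstein uncertainty sets,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{sz} Z.~Sun and S.~Zou, ``Kernel robust hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023; arXiv:2203.12777.
\bibitem{gretton} A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola, ``A kernel two-sample test,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp.~723--773, 2012.
\bibitem{magesh} A.~Magesh, Z.~Sun, V.~V. Veeravalli, and S.~Zou, ``Robust multi-hypothesis testing with moment-constrained uncertainty sets,'' arXiv:2210.12869.
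\bibitem{dbb} C.~Dellaporta, A.~Barp, and F.-X. Briol, ``MMD-DRO bridges distributional and contamination robustness,'' arXiv:2612.06064, 2026.
\bibitem{gerber} P.~R. Gerber, T.~Jiang, Y.~Polyanskiy, and R.~Sun, ``Kernel-based tests for likelihood-free hypothesis testing,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{bp} D.~Bertsimas and I.~Popescu, ``Optimal inequalities in probability theory: A convex optimization approach,'' \emph{SIAM J. Optim.}, vol.~15, pp.~780--804, 2005.
\bibitem{dg} P.~J.~C. Dickinson and L.~Gijben, ``On the computational complexity of membership problems for the completely positive cone and its dual,'' \emph{Comput. Optim. Appl.}, vol.~57, pp.~403--415, 2014.
\bibitem{selman} A.~L. Selman, ``P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP,'' \emph{Math. Systems Theory}, vol.~13, pp.~55--65, 1979.
\bibitem{bez} I.~Bez\'akov\'a, A.~Blanca, Z.~Chen, D.~\v{S}tefankovi\v{c}, and E.~Vigoda, ``Lower bounds for testing graphical models: Colorings and antiferromagnetic Ising models,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.
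\bibitem{hbm} Z.~Harchaoui, F.~Bach, and E.~Moulines, ``Testing for homogeneity with kernel Fisher discriminant analysis,'' in \emph{Proc. NIPS}, 2007.
\bibitem{hsl} O.~Hagrass, B.~K. Sriperumbudur, and B.~Li, ``Spectral regularized kernel two-sample tests,'' \emph{Ann. Statist.}, vol.~52, 2024.
\bibitem{sr} S.~Shekhar and A.~Ramdas, ``Nonparametric two-sample testing by betting,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{lepskii} O.~V. Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, pp.~454--466, 1991.
\bibitem{schoenberg} I.~J. Schoenberg, ``Metric spaces and completely monotone functions,'' \emph{Ann. of Math.}, vol.~39, pp.~811--841, 1938.
\end{thebibliography}

\end{document}
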